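# On the Approximability of Minimum-Entropy Alignment of Multiple Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A consensus of $k$ clusterings, each with $q$ clusters, is obtained by aligning their cluster labels so that every element is labeled as consistently as possible. Berman, DasGupta, Kao and Wang measured inconsistency by pairwise disagreement and gave a $(2-\frac2k)$-approximation. Their measure is the Tsallis entropy of order $\alpha=2$ of the labels that an element receives. Order $1$, the Shannon entropy, is Stephens' criterion for label switching applied to partitions, and order $0$ counts distinct labels. We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the problem of rational order $\alpha\ge0$ has a randomized constant-factor approximation if and only if $\alpha\geq1$. The positive side is achieved by one algorithm that is not told the objective. Its expected cost is within a constant factor of the optimum for each penalty in a broad class that includes all orders $\alpha\ge1$. For Shannon entropy the earlier algorithm yields only a factor $O(\log k)$. A second algorithm achieves expected entropy at most $2h+\ln(h+2)+5$ per element when the optimum is $h$.

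**Keywords:** computational complexity, approximation algorithms, consensus clustering, label switching.

## 1 Introduction

Repeated runs of a clustering method, or successive draws from a Bayesian mixture model, name their clusters in unrelated ways. The names must be aligned before the results can be averaged. For two clusterings the standard objective is the partition distance, which can be computed by bipartite matching [8]. For more than two, there are many ways to extend this distance. Berman, DasGupta, Kao and Wang [2] analyzed one of them. We ask which extensions can be approximated, and whether different extensions need different algorithms.

Fix a nonincreasing *penalty* $\varphi:(0,1]\to[0,\infty)$ with $\varphi(1)=0$. Write $[q]=\{1,\dots,q\}$, let $S\oplus T$ be the symmetric difference of two sets, and let $\Delta(S,T)=|S\oplus T|$.

> **Problem name:** alignment with penalty $\varphi$ ($\mathrm{AL}_\varphi$).
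>
> **Instance:** A universe $\Sigma$ of $n$ elements and partitions $P_1,\dots,P_k$ of $\Sigma$, each into $q$ sets. Empty sets are allowed, and $k$ and $q$ are part of the input.
>
> **Valid Solutions:** an *alignment* $\sigma$, which labels the sets of each $P_j$ bijectively by $[q]$. The $k$ sets labeled $\ell$ form *column* $\ell$.
>
> **Notation:** The *frequency* $\mu_\sigma(x,\ell)$ is the fraction of the partitions in which the set containing $x$ is labeled $\ell$.
>
> **Objective:** *minimize* $f_\varphi(\sigma)=\sum_{x,\ell}\mu_\sigma(x,\ell)\,\varphi(\mu_\sigma(x,\ell))$, summed over the positive frequencies.

For $k=2$ the optimum is $\varphi(\frac12)$ times the partition distance, whatever the penalty. The Tsallis entropies correspond to
$$\varphi_\alpha(u)=\frac{1-u^{\alpha-1}}{\alpha-1}\quad(\alpha\ne1),\qquad \varphi_1(u)=\ln\frac1u .$$
We write $\mathrm{AL}_\alpha$ and $f_\alpha$ for these penalties. Throughout, $\alpha\ge0$ is a fixed rational number. Three orders have a history.

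- **Order 2.** The objective of [2] is $k^2f_2$. That paper proves MAX-SNP-hardness for $k=3$. It obtains the ratio $2-\frac2k$ by matching every partition to a common *hub* partition, as in the hub heuristics of Bandelt, Crama and Spieksma [1]. Jain [9] relates this objective to mean partitions.
- **Order 1.** Stephens [14] proposed to undo label switching by minimizing the Kullback–Leibler divergence of the relabeled classification matrices from their average. For partitions this is $f_1$. His alternating minimization is a standard tool [11], but we know of no approximation guarantee for it. Entropy clustering without the bijection constraints is a different problem; see [5].
- **Order 0.** Here $f_0+n$ is the total size of the unions of the columns. For arbitrary set families, minimizing this total is the binary vector assignment problem [6], which has no constant-factor approximation under the Unique Games Conjecture [3].

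Since $1-u\le\ln\frac1u\le(1+\ln k)(1-u)$ for $\frac1k\le u\le1$, the algorithm of [2] approximates $\mathrm{AL}_1$ within $O(\log k)$. We know of no better earlier bound. The difficulty lies with the sets that have no good partner in the hub. Scattering them over the unused labels costs at most $1$ per element under $f_2$, but can cost $\ln k$ per element under $f_1$. They must therefore be labeled consistently, although both these sets and the unused labels change from one partition to the next.

### 1.1 Basic Definitions

A *randomized $\gamma$-approximation* runs in polynomial time and returns an alignment whose expected cost is at most $\gamma$ times the optimum. Entropies are measured in nats.

**Definition 1** *A penalty $\varphi$ is* $\kappa$-tame*, where $\kappa\ge1$, if*

1. $\varphi(u^2)\le\kappa\,\varphi(u)$ *for* $u\le\frac12$*, and*
2. $\varphi(u)\le\kappa\,(1-u)\,\varphi(\frac12)$ *for* $u\ge\frac12$.

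The penalty $\varphi_\alpha$ is $2$-tame for $1\le\alpha\le2$ and $2(\alpha-1)$-tame for $\alpha>2$. The penalty $(\ln\frac1u)^p$ is $2^p$-tame for $p\ge1$. For $\alpha<1$ the penalty $\varphi_\alpha$ is not tame.

### 1.2 Brief Summary of Our Results

- For $\alpha<1$, it is NP-hard to approximate $\mathrm{AL}_\alpha$ within any constant (Theorem 2). For $\alpha\ge1$, some constant greater than $1$ is NP-hard already for $k=3$ (Theorem 5).
- One randomized algorithm, which does not depend on $\varphi$, approximates $\mathrm{AL}_\varphi$ within a constant $c_\kappa$ for each $\kappa$-tame penalty (Theorem 6). This is our main result. Together with Theorem 2, it shows that $\mathrm{AL}_\alpha$ has a randomized constant-factor approximation exactly when $\alpha\ge1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- If the optimum of $\mathrm{AL}_1$ is $hn$, a simpler algorithm has expected cost at most $(2h+\ln(h+2)+5)n$ (Theorem 12).
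- The constant-factor guarantee for $f_1$ extends to probabilistic clusterings, up to an arbitrarily small additive error (Corollary 13).

The constants $c_\kappa$ are large, and we have not optimized them. We do not know whether the leading factor $2$ in Theorem 12 is best possible.

## 2 Hardness of Approximating $\mathrm{AL}_\alpha$

**Theorem 2** *Let $0\le\alpha<1$. It is NP-hard to approximate $\mathrm{AL}_\alpha$ within any constant factor. Moreover, for every $\varepsilon>0$, no deterministic polynomial-time algorithm achieves the factor $2^{(\log s)^{1-\varepsilon}}$ on instances of size $s$, unless NP has quasi-polynomial-time algorithms.*

We need a constraint system in which one solution yields a family of solutions that uses all local assignments equally often. Feige, Halldórsson, Kortsarz and Srinivasan [7] obtained such a system from 3-coloring by permuting the colors, and we borrow their idea. They show that, for some $\eta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\eta$ fraction of the edges monochromatic.

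Given such a graph $(V,E)$ and an integer $r$, define the following system.

- The *left nodes* are the tuples $u\in E^r$. A value of $u$ is a proper coloring of each of its $r$ edges separately, so there are $Q=6^r$ values.
- The *right nodes* are the tuples $w\in V^r$. A value of $w$ is one of the $3^r$ tuples of colors.
- There is a constraint $(u,w)$ whenever $w_i$ is an endpoint of $u_i$ for all $i$. It requires the value of $w$ to be the restriction $\pi_{uw}(a)$ of the value $a$ of $u$. The map $\pi_{uw}$ is $2^r$-to-one.

A node $z$ lies in $D_z$ constraints, where $D_z=2^r$ on the left and $D_z=5^r$ on the right. Put $d_z=1$ on the left and $d_z=2^r$ on the right. On both sides $d_z/D_z\le2^{-r}$. The system has two properties.

**(i)** If the graph is 3-colorable, there are $Q$ assignments, each satisfying all constraints, such that each value of each node $z$ is used by exactly $d_z$ of them. They arise by permuting the three colors independently in each coordinate.

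**(ii)** In the other case, no assignment satisfies more than a fraction $\delta=2^{-cr}$ of the constraints, where $c>0$ is a constant. For $r=1$ the fraction is at most $1-\eta/2$, and the exponential decay is Raz's parallel repetition theorem [13].

We now build an instance with one partition for each constraint and with $q=Q+1$. The *ordinary* elements are the triples $(z,a,\omega)$, where $a$ is a value of the node $z$ and $\omega$ belongs to a finite set $\Omega_z$.

For a right node $w$, the uniform distribution on $\Omega_w$ carries pairwise independent uniform variables $X_{uw}\in[2^r]$, one for each constraint at $w$. Affine functions over the field of order $8^r$ provide such a space of size $64^r$. All nodes on one side have sets $\Omega_z$ of equal size. Put
$$y_z=|\Omega_z|\,(D_z/d_z)^\alpha,\qquad Y=\sum_z y_z .$$
By replicating the points of $\Omega_z$ on one side, we arrange that each side contributes at least $Y/3$ to $Y$.

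The partition of the constraint $(u,w)$ has one set for each value $a$ of $u$. If $a$ is the $i$-th preimage of $\pi_{uw}(a)$, this set is
$$\{(u,a,\omega):\omega\in\Omega_u\}\ \cup\ \{(w,\pi_{uw}(a),\omega):X_{uw}(\omega)=i\}.$$
One further set, the *remainder*, contains all other elements.

If there are $n'$ ordinary elements, add $\lceil n'k^2/(1-\alpha)\rceil+1$ dummy elements that belong to every remainder. An alignment with all remainders in one column costs at most $n'k/(1-\alpha)$. In any other alignment each dummy costs at least $1/k$, because $\varphi_\alpha(u)\ge1-u$. So an optimal alignment has all remainders in one column, say column $q$, and we consider only such alignments.

Let $g(\sigma)=\sum_x\sum_{\ell\le Q}(k\mu_\sigma(x,\ell))^\alpha$, with the convention $0^0=0$. An ordinary element $x$ of the node $z$ lies outside the remainder in a fraction $t=D_z/k$ of the partitions. Its cost, multiplied by $1-\alpha$, is
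$$\sum_{\ell\le Q}\mu_\sigma(x,\ell)^\alpha-\bigl(1-(1-t)^\alpha\bigr).$$
The sum is at least $t^\alpha$, and the subtracted term is at most $t$. We may assume that the graph is so large that $t^{1-\alpha}\le\frac12$. Hence
$$\tfrac12\,g(\sigma)\le(1-\alpha)k^\alpha f_\alpha(\sigma)\le g(\sigma).\tag{1}$$

**Lemma 3 (colorable graphs)** *In case (i), some alignment has $g(\sigma)\le QY$.*

**Proof.** Make one column from each of the $Q$ assignments. In the partition of $(u,w)$, the column takes the set of the value that the assignment gives to $u$. This is an alignment because $d_u=1$. An element $(z,a,\omega)$ occurs $D_z$ times outside the remainders, in at most $d_z$ columns. By concavity it contributes at most $d_z(D_z/d_z)^\alpha$. The node $z$ has $Q/d_z$ values, so its elements contribute at most $Qy_z$. ∎

**Lemma 4 (graphs far from colorable)** *In case (ii), every alignment has $g(\sigma)\ge\frac1{12}QY\,(\sqrt{2\delta}+2^{-r})^{\alpha-1}$.*

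**Proof.** Fix a column $\ell\le Q$. For each constraint, the column selects a pair of values that satisfies it. Let $p_z(a)$ be the fraction of the constraints at $z$ for which the selected value of $z$ is $a$.

Suppose $p_z(a)>0$, and let $N(\omega)$ be the number of occurrences of $(z,a,\omega)$ in the column. For uniform $\omega$, this is a sum of pairwise independent indicators with total mean $m=p_z(a)D_z/d_z$. Thus $\mathbb E N^2\le m^2+m$, and Hölder's inequality gives
$$\mathbb E N^\alpha\ge\frac{(\mathbb E N)^{2-\alpha}}{(\mathbb E N^2)^{1-\alpha}}\ge\frac m{(m+1)^{1-\alpha}}.$$
So in this column the elements of $z$ contribute at least
$$y_z\sum_a p_z(a)\bigl(p_z(a)+2^{-r}\bigr)^{\alpha-1}.\tag{2}$$

Call $a$ *popular* at $z$ if $p_z(a)\ge\sqrt{2\delta}$. Give each node $z$ an independent random value drawn from $p_z$. A constraint whose two selected values are popular is then satisfied with probability at least $2\delta$. By (ii), at most half of the constraints are of this kind.

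Consequently, on one of the two sides, the unpopular values have average $p_z$-probability at least $\frac14$. Summing (2) over that side gives at least $\frac Y3\cdot\frac14(\sqrt{2\delta}+2^{-r})^{\alpha-1}$. It remains to sum over the $Q$ columns. ∎

By (1) and the two lemmas, the optima in the two cases differ by a factor $2^{\Omega(r)}$ for large $r$. The instance has size $|V|^{O(r)}$. A large constant $r$ gives the first statement of Theorem 2, and a sufficiently large power of $\log|V|$ gives the second. This proves Theorem 2.

For $\alpha\ge1$ there is still no approximation scheme unless P = NP. The case $\alpha=2$ is in [2], and our proof uses the same classification of columns.

**Theorem 5** *For each $\alpha\ge1$ there is $\varepsilon>0$ such that approximating $\mathrm{AL}_\alpha$ within $1+\varepsilon$ is NP-hard, even for $k=3$.*

**Proof.** Consider 3-dimensional matching with $q_0$ points in each class and a bounded number of triples through each point. By Petrank [12], for some $\eta>0$ it is NP-hard to distinguish instances with a perfect matching from those with no matching larger than $(1-\eta)q_0$.

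Replace each triple by a properly 3-edge-colored $K_{3,3}$ with one vertex deleted. The three dangling edges are identified with the points of the triple. The six other edges are new points, whose classes are their colors. The five vertices are the new triples. Each class now has $q=O(q_0)$ points, and there are $n=O(q_0)$ triples.

A matching that covers the six new points of a gadget uses exactly one side of the gadget. Within that gadget it therefore covers all three old points or none. Hence perfect matchings are preserved. Conversely, a new matching of size $q-t$ leaves at most $3t$ gadgets incomplete, and yields an old matching of size at least $q_0-4t$.

Every new triple contains at most one old point, and the gadgets are simple and triangle-free. So two triples share at most one point, and no three triples meet pairwise in three distinct points.

Let $\Sigma$ be the set of new triples, and let $P_j$ group them by their point in class $j$. An element with one, two or three distinct labels costs $0$, $a$ or $b$ respectively, where $0<a<b<2a$. The last inequality is $3^\alpha+1>2\cdot2^\alpha$ for $\alpha>1$, and $3\ln3>4\ln2$ for $\alpha=1$.

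Compare the cost of an alignment with $bn$. A column whose three points form a triple saves $b$. Any other column saves at most $2(b-a)$, since at most two of its pairs of points lie in triples. The optimum is thus $b(n-q)$ in the first case, and at least $b(n-q)+(2a-b)\eta q_0/4$ in the second. ∎

## 3 An Approximation Algorithm for All Tame Penalties

**Theorem 6** *There are a randomized polynomial-time algorithm and constants $c_\kappa$ such that, on every instance, the output $\sigma$ satisfies $\mathbb E f_\varphi(\sigma)\le c_\kappa\min_\tau f_\varphi(\tau)$ for every $\kappa$-tame penalty $\varphi$.*

The algorithm names a set by its first element in a random order, as in Broder's min-hashing [4]. It turns names into labels through random preference lists, as in rendezvous hashing [15]. Sets without a partner in the hub do not move directly to the unused labels. They take over the labels of the *smallest* hub sets, and the sets that they displace move to the unused labels.

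The following random choices are independent and are shared by all partitions.

- Choose a uniformly random input partition as the hub. Number its sets so that $|T_1|\le\dots\le|T_q|$.
- Choose a uniformly random order on $\Sigma$. The *name* of a nonempty set is its first element.
- Choose uniformly random orders on $[q]$: an order $\prec_y$ for each $y\in\Sigma$, and an order $\prec'_i$ for each $i\in[q]$.

A set $S$ is *anchored at $i$* if $|S\cap T_i|>\frac12\max(|S|,|T_i|)$. A set has at most one anchor, and different sets of one partition have different anchors. A set with no anchor is a *stray*. A label is *vacant* in $P_j$ if no set of $P_j$ is anchored at it. Let $N_j$ be the number of strays of $P_j$, which is also its number of vacant labels.

Each $P_j$ is labeled separately, as follows.

① Process the strays in order of nonincreasing size. The stray of *rank* $r$ in this order, with name $y$, takes the $\prec_y$-first unused label in $[\min(2r,N_j)]$. An empty stray takes any unused label in this range.

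② A set anchored at $i>N_j$ takes the label $i$.

③ The sets anchored at labels $i\le N_j$ are *displaced*. In order of increasing $i$, each takes the $\prec'_i$-first unused vacant label greater than $N_j$.

Step ① uses exactly the labels in $[N_j]$. The number of displaced sets equals the number of vacant labels greater than $N_j$. So the result is an alignment. If the orders are represented by random keys generated on demand, the algorithm uses $O(k(n+q^2))$ arithmetic and table operations.

Instead of treating each penalty separately, we bound the whole distribution of frequencies. For an alignment $\tau$ let
$$R_\tau(u)=\sum_{(x,\ell):\ \mu_\tau(x,\ell)\le u}\mu_\tau(x,\ell).$$

**Lemma 7 (comparing the rare labels)** *For every alignment $\tau$ and every $0<v\le\frac12$,*
$$\mathbb E R_\sigma(\tfrac12)\le72\,R_\tau(\tfrac12),\qquad \mathbb E R_\sigma(v^{16})\le72\,R_\tau(v)+1600\,v\,R_\tau(\tfrac12).$$

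To prove the second inequality, we discard a collection of input sets of small total size and show that the remaining sets use few labels. We first set up notation and prove the first inequality.

Fix $\tau$ and $v$, and put $D=R_\tau(\frac12)$ and $R=R_\tau(v)$. Condition on the hub, and rename the columns of $\tau$ so that $T_\ell$ is in column $\ell$. In the analysis, *column* always refers to $\tau$.

- $S_{j\ell}$ is the set of $P_j$ in column $\ell$.
- An *incidence* is a pair $(x,j)\in\Sigma\times[k]$. Its *frequency* is $\mu_\tau(x,\ell)$, where $x\in S_{j\ell}$. It is *rare* if this frequency is at most $v$.
- The *mass* of a collection of incidences is their number divided by $k$. The mass of a collection of input sets is their total size divided by $k$.
- $K_\ell=\{x:\mu_\tau(x,\ell)>\frac12\}$ is the *core* of column $\ell$. The cores are disjoint.
- $G=D+\sum_\ell\Delta(T_\ell,K_\ell)$.
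- The *default label* of $x$ is the label $i$ with $x\in T_i$.

For a given incidence $(x,j)$, the element $x$ lies in at most two of the sets $S_{j\ell}\oplus K_\ell$. It lies in none if the frequency of the incidence exceeds $\frac12$. Hence $\frac1k\sum_{j,\ell}\Delta(S_{j\ell},K_\ell)\le2D$. This implies that the average of $G$ over the choice of the hub is at most $3D$, and that $\frac1k\sum_{j,\ell}\Delta(S_{j\ell},T_\ell)\le2G$.

If $S_{j\ell}$ is not anchored at $\ell$, then
$$\max(|S_{j\ell}|,|T_\ell|)\le2\Delta(S_{j\ell},T_\ell).\tag{3}$$
This applies when $S_{j\ell}$ is a stray, and also when $\ell$ is vacant in $P_j$. If a displaced set $S$ with anchor $i$ takes the label $z$, then $z>i$, so
$$|S|<2|T_i|\le2|T_z|.\tag{4}$$
It follows that
$$\text{mass of strays}\le4G,\qquad\frac1k\sum_j\ \sum_{z\text{ vacant in }P_j}|T_z|\le4G,\qquad\text{mass of displaced sets}\le8G.\tag{5}$$

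In a set $S_{j\ell}$ that is not displaced, at most $2\Delta(S_{j\ell},T_\ell)$ elements receive a non-default label. This is clear if the set is anchored at $\ell$, and it follows from (3) otherwise. So the incidences with a non-default label have mass at most $12G$. An element $x$ with default label $i$ contributes at most $2(1-\mu_\sigma(x,i))$ to $R_\sigma(\frac12)$. Thus $R_\sigma(\frac12)\le24G$, which gives the first inequality of Lemma 7.

Next we separate the rare deviations from a core from the common ones.

- $\rho_{j\ell}$ is the number of $x\in S_{j\ell}\oplus K_\ell$ for which $(x,j)$ is rare.
- $F_\ell$ is the set of all $x$ that lie in $S_{j\ell}\oplus K_\ell$ for some $j$ such that $(x,j)$ is not rare.
- $C_\ell=T_\ell\cup K_\ell\cup F_\ell$ and $e_\ell=|F_\ell|+\Delta(T_\ell,K_\ell)$.

These definitions give
$$|S_{j\ell}\setminus C_\ell|\le\rho_{j\ell},\qquad|C_\ell\setminus T_\ell|\le e_\ell,\qquad\Delta(S_{j\ell},T_\ell)\le\rho_{j\ell}+e_\ell.\tag{6}$$
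At most $D/v$ pairs $(x,\ell')$ satisfy $v<\mu_\tau(x,\ell')\le\frac12$. Each puts $x$ into at most two of the sets $F_\ell$, and every member of an $F_\ell$ arises in this way. Therefore
$$\frac1k\sum_{j,\ell}\rho_{j\ell}\le2R,\qquad\sum_\ell e_\ell\le\frac{2G}v.\tag{7}$$

Call column $\ell$ *loose* if $|T_\ell|\le4e_\ell$, and *firm* otherwise. Put
$$\theta=v^2,\qquad Z=\sum_{\ell\text{ loose}}|C_\ell|\le5\sum_\ell e_\ell\le\frac{10G}v .$$
Call $S_{j\ell}$ *irregular* if $|S_{j\ell}|\le4\rho_{j\ell}$, or if $\ell$ is loose and $|S_{j\ell}|<\theta|C_\ell|$. All other sets are *regular*. Empty sets are irregular.

**Lemma 8 (regular sets)** *The irregular sets have mass at most $8R+10vG$. A regular set $S$ of column $\ell$ satisfies $|S\cap C_\ell|>\frac34|S|$. If $\ell$ is firm, then $S$ is anchored at $\ell$. If $\ell$ is loose, then at most $4/\theta$ labels occur as anchors of its regular sets.*

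**Proof.** The mass is at most $4\cdot2R+\theta Z$ by (7). The second statement follows from (6).

Suppose that $\ell$ is firm and $S_{j\ell}$ is not anchored at $\ell$. Let $m=\max(|S_{j\ell}|,|T_\ell|)$. By (3) and (6), $m\le2\rho_{j\ell}+2e_\ell\le2\rho_{j\ell}+m/2$. So $S_{j\ell}$ is irregular.

Finally, suppose that a regular set $S$ of a loose column $\ell$ is anchored at $i$. Then $|T_i\cap C_\ell|>|S|/4\ge\theta|C_\ell|/4$. The sets $T_i$ are disjoint, so at most $4/\theta$ of them have this property. ∎

We will repeatedly combine Markov's inequality with the following fact.

$(*)$ In a uniformly random order on $m$ items, the first of $a\ge1$ specified items has expected position $\frac{m+1}{a+1}\le\frac ma$.

**Lemma 9 (strays use few labels)** *One can discard regular strays of expected mass at most $10R+176vG$ so that, in each column, the remaining regular strays use at most $8v^{-12}$ labels.*

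**Proof.** By Lemma 8, a regular stray $S$ lies in a loose column $\ell$, and $\theta|C_\ell|\le|S|\le2|C_\ell|$. Let $M(s)$ be the number of loose columns $\ell'$ with $2|C_{\ell'}|\ge s$, and put $M_\ell=M(\theta|C_\ell|)$. Note that $M_\ell$ does not depend on $j$. We discard a regular stray $S=S_{j\ell}$ of rank $r$ in five cases, considered in order.

*Case 1: $r>2M_\ell$.* The regular strays of $P_j$ of rank at most $r$ have size at least $\theta|C_\ell|$, and they lie in distinct loose columns. So there are at most $M_\ell<r/2$ of them, and the irregular strays outnumber them among the first $r$. Hence, for each $i$, the $i$-th stray of $P_j$ that falls under this case comes after the $i$-th irregular stray, and is no larger. The discarded mass is at most $8R+10vG$.

*Case 2: $r\le\theta^2M_\ell$.* Fix $j$ and an integer $a\ge0$. At most $\theta^2M(\theta2^a)$ such strays have $2^a\le|C_\ell|<2^{a+1}$, since their ranks are distinct. Each has size at most $2^{a+2}$. Also,
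$$\sum_{a\ge0}2^aM(\theta2^a)=\sum_{\ell'\text{ loose}}\ \sum_{a\ge 0:\ \theta2^a\le2|C_{\ell'}|}2^a\le\frac{4Z}\theta .$$
The discarded mass is therefore at most $16\theta Z\le160vG$.

*Case 3: $N_j-r+1\le\theta N_j$.* These strays are among the smallest $\theta$ fraction of the strays of $P_j$. By (5), their mass is at most $4\theta G$.

*Case 4: the name of $S$ is not among the first $2\theta^{-2}$ elements of $C_\ell$.* The name lies outside $C_\ell$ with probability at most $\rho_{j\ell}/|S|$. Otherwise it is the first element of $S\cap C_\ell$, a set of size at least $\theta|C_\ell|/2$. By $(*)$, the position of that element in $C_\ell$ exceeds $2\theta^{-2}$ with probability at most $\theta$. The expected mass is at most $2R+4\theta G$.

*Case 5: the label of $S$ is not among the $\prec_y$-first $4\theta^{-4}$ labels of $I_\ell=[\min(4M_\ell,q)]$, where $y$ is the name of $S$.* Since Cases 1–3 do not apply, the labels available to $S$ lie in $I_\ell$, and their number is
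$$\min(2r,N_j)-r+1\ \ge\ \theta r\ >\ \theta^3M_\ell .$$
Condition on the order of $\Sigma$. The earlier strays of $P_j$ have names other than $y$, so the set of available labels is independent of $\prec_y$. By $(*)$, this case has probability at most $\theta$. The expected mass is at most $4\theta G$.

Since $12\theta\le6v$, the five bounds add up to at most $10R+176vG$. In column $\ell$ the remaining strays have at most $2\theta^{-2}$ names, and each name leads to at most $4\theta^{-4}$ labels. ∎

**Lemma 10 (displaced sets use few labels)** *There is an integer $i_0\ge0$ with $\sum_{i\le i_0}|T_i|\le4G/v^2$ for which the following holds. One can discard displaced sets of expected mass at most $16R+50vG$ so that every remaining displaced set has its anchor in $[i_0]$, and those with a given anchor use at most $v^{-6}$ labels.*

**Proof.** Let $i_0$ be the largest $i\ge0$ such that $N_j\ge i$ for more than $v^2k$ indices $j$. For these indices, the hub sets of the vacant labels have total size at least $\sum_{i\le i_0}|T_i|$, because the hub sets are sorted by size. The bound on this sum now follows from (5).

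Let $W$ be the set of labels that are vacant in more than $v^2k$ partitions, and let $W_i=\{z\in W:z>i\}$. Again by (5), $\sum_{z\in W}|T_z|\le4G/v^2$.

For any sets $J_1,\dots,J_q\subseteq[k]$ of size at most $v^2k$ each, (3), (6) and (7) give
$$\frac1k\sum_z\ \sum_{j\in J_z:\ z\text{ vacant in }P_j}|T_z|\ \le\ \frac2k\sum_{j,z}\rho_{jz}+2v^2\sum_ze_z\ \le\ 4R+4vG.\tag{8}$$
We discard a displaced set with anchor $i$ in four cases, considered in order.

*Case 1: $i>i_0$.* The set belongs to one of the at most $v^2k$ partitions with $N_j>i_0$. By (4) and (8), the mass is at most $8R+8vG$.

*Case 2: the set takes a label outside $W$.* Such a label is vacant in at most $v^2k$ partitions. By (4) and (8), the mass is again at most $8R+8vG$.

*Case 3: the set takes a label of $W$ at a moment when at most $v^3|W_i|$ labels of $W$ are available.* Let $w_a$ be the number of $z\in W$ with $|T_z|\ge2^a$. If $2^a\le|T_i|<2^{a+1}$, then $|W_i|\le w_a$. Each set in this case uses up an available label of $W$. So one partition has at most $v^3w_a$ such sets with this value of $a$, each of size at most $2^{a+2}$. The mass is at most
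$$4v^3\sum_{a\ge0}2^aw_a\le8v^3\sum_{z\in W}|T_z|\le32vG .$$

*Case 4: the label taken is not among the $\prec'_i$-first $v^{-6}$ labels of $W_i$.* All available labels exceed $N_j\ge i$, and the set of available labels is independent of $\prec'_i$. As Cases 2 and 3 do not apply, more than $v^3|W_i|$ labels of $W_i$ are available, and the set takes the first of them. By $(*)$, this case has probability at most $v^3$. By (5), the expected mass is at most $8v^3G\le2vG$.

The four bounds add up to $16R+50vG$. ∎

Now discard the irregular sets and the sets named in Lemmas 9 and 10. Also discard every incidence $(x,j)$ with $x\in S_{j\ell}\setminus C_\ell$ for some $\ell$; these have mass at most $2R$. The total discarded mass $m$ satisfies
$$\mathbb E\,m\le36R+236vG.\tag{9}$$

**Lemma 11 (counting the remaining labels)** *Let $n_x$ be the number of distinct non-default labels that $\sigma$ gives to $x$ in incidences that are not discarded. Then $\sum_xn_x\le100\,Gv^{-13}$.*

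**Proof.** The remaining incidences of column $\ell$ involve only elements of $C_\ell$. By Lemmas 8–10, the remaining sets of a loose column use at most
$$8v^{-12}+4v^{-2}(1+v^{-6})\le9v^{-12}$$
labels. So the loose columns account for at most $9v^{-12}Z\le90Gv^{-13}$ pairs of an element and a label.

The remaining sets of a firm column $\ell$ are anchored at $\ell$. Those that are not displaced take the label $\ell$, which is non-default only for elements of $C_\ell\setminus T_\ell$. By (6) and (7), this gives at most $2G/v$ pairs in all. Displaced sets remain only if $\ell\le i_0$. Since $|C_\ell|\le\frac54|T_\ell|$ in a firm column, Lemma 10 shows that they give at most $5Gv^{-8}$ pairs. ∎

**Proof of Lemma 7.** It remains to prove the second inequality. Let $u=v^{16}$, and let $m_x$ be the mass of the discarded incidences of $x$. Every non-default label of $x$ either is counted in $n_x$ or occurs only in discarded incidences. So the non-default labels of $x$ contribute at most $m_x+un_x$ to $R_\sigma(u)$.

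Suppose that the default label also contributes. Its contribution is at most $u\le\frac12$. Then either $n_x\ge1$, or all non-default incidences of $x$ are discarded and $m_x\ge\frac12$. In both cases $u\le m_x+un_x$. By Lemma 11,
$$R_\sigma(u)\le2m+200v^3G\le2m+50vG .$$
By (9), the expectation of $R_\sigma(u)$ for a fixed hub is at most $72R+522vG$. Averaging over the hub replaces $G$ by at most $3D$. ∎

**Proof of Theorem 6.** Let $\tau$ be optimal for $\varphi$. For $i\ge0$ put $v_i=2^{-2^i}$ and $a_i=\varphi(v_i)$. Then $a_i\le a_{i+1}\le\kappa a_i$ and $v_{i+4}=v_i^{16}$. Also $a_0R_\tau(\frac12)\le f_\varphi(\tau)$.

By the second condition of Definition 1, the frequencies above $\frac12$ contribute at most $\kappa a_0R_\sigma(\frac12)$ to $f_\varphi(\sigma)$. A frequency in $(v_{i+1},v_i]$ has penalty at most $a_{i+1}$. Therefore
$$f_\varphi(\sigma)\le(\kappa a_0+a_4)R_\sigma(\tfrac12)+\sum_{i\ge0}(a_{i+5}-a_{i+4})R_\sigma(v_i^{16}).$$
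Take expectations and apply Lemma 7. The first term is at most $72(\kappa+\kappa^4)f_\varphi(\tau)$. The sum is at most
$$72\sum_{i\ge0}(a_{i+5}-a_{i+4})R_\tau(v_i)+1600\,f_\varphi(\tau)\sum_{i\ge0}\kappa^{i+5}v_i .$$
In the first of these series, a frequency $\mu\in(v_{t+1},v_t]$ of $\tau$ has total coefficient $a_{t+5}-a_4\le\kappa^5\varphi(\mu)$. So that series is at most $\kappa^5f_\varphi(\tau)$. The second series converges, and its value depends only on $\kappa$. ∎

## 4 Further Guarantees for Shannon Entropy

When the optimal entropy per element is large, the hub is unnecessary and the ratio tends to $2$.

**Theorem 12** *There is a randomized polynomial-time algorithm such that, if the optimum of $\mathrm{AL}_1$ is $hn$, its output $\sigma$ satisfies $\mathbb E f_1(\sigma)\le(2h+\ln(h+2)+5)\,n$.*

**Proof.** Order $\Sigma$ by independent exponential variables $\xi_y$ of mean $1$, and choose the orders $\prec_y$ as before. Process the sets of each partition in order of nonincreasing size. A set with name $y$ takes the $\prec_y$-first unused label in $[q]$, and empty sets take the labels that are left. Our bound on the entropy of the names follows the proof of the strong functional representation lemma of Li and El Gamal [10].

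Let $(X,J)$ be uniform on $\Sigma\times[k]$, and let $S$ be the set of $P_J$ that contains $X$. Let $L$ be the label of $S$ in an optimal alignment, $Y$ its name, and $\Lambda$ its label in $\sigma$. Then $H(L\mid X)=h$. Since $X$ and $J$ are independent,
$$I(X;J\mid L)\le I(X,L;J)=I(L;J\mid X)=h .$$

Put $p_\ell(z)=\Pr[X=z\mid L=\ell]$. Let $A$ be the position of $Y$ when the support of $p_L$ is sorted by $\xi_z/p_L(z)$. Let $B$ be the position of $\Lambda$ in $\prec_Y$. Once the random choices of the algorithm are fixed, $(L,A,B)$ determines $\Lambda$. Hence, for these fixed choices,
$$f_1(\sigma)/n=H(\Lambda\mid X)\le h+H(A)+H(B).\tag{10}$$

Given $(J,L)$, the element $X$ is uniform on $S$. Over the random choices, so is $Y$, and $\xi_Y$ is independent of $Y$ with mean $1/|S|$. Given also $Y$ and $\xi_Y$, another element $z$ precedes $Y$ in the sorted support with probability at most $\xi_Yp_L(z)/p_L(Y)$. Thus $\mathbb E[A\mid J,L,Y]\le1+1/(|S|p_L(Y))$. By Jensen's inequality,
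$$\mathbb E\ln A\le\mathbb E\ln\frac1{|S|p_L(Y)}+\ln\bigl(1+\mathbb E\,|S|p_L(Y)\bigr)\le I(X;J\mid L)+\ln2\le h+\ln2 .$$

By $(*)$, the $r$-th set of a partition has $\mathbb E\ln B\le\ln\frac q{q-r+1}$. These bounds increase with $r$, while the sizes of the sets do not. So their size-weighted average is at most their plain average, and $\mathbb E\ln B\le\frac1q\ln\frac{q^q}{q!}\le1$.

A positive integer variable $N$ with $\mathbb E\ln N\le t$ has entropy at most $t+1+\ln(1+t)$. For $t>0$, this follows by comparing it with the distribution proportional to $i^{-1-1/t}$, whose normalizing sum is at most $1+t$. The bound is concave and increasing in $t$, so it may be averaged over the random choices. The expectation of (10) is therefore at most
$$h+\bigl(h+\ln2+1+\ln(h+2)\bigr)+(2+\ln2)\le2h+\ln(h+2)+5.\qquad∎$$

Stephens [14] allows each clustering $j$ to give each element a probability vector $p_j(x,\cdot)$ on $[q]$. An alignment permutes the coordinates of each $p_j$. Then $\mu_\sigma(x,\cdot)$ is the average of the permuted vectors, and $f_1$ is defined as before.

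**Corollary 13** *For rational probability vectors and $\varepsilon>0$, a randomized algorithm finds an alignment with $\mathbb E f_1(\sigma)\le c_2\min_\tau f_1(\tau)+\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Choose an integer $t$ and a prime $M\ge kt$. Round the input to probability vectors whose entries are multiples of $1/M$. This changes the cost of every alignment by $O(nq\ln M/M)$.

The space $\Omega=\mathbb Z_M^2$ carries pairwise independent uniform variables $X_{js}\in\mathbb Z_M$ for $j\in[k]$ and $s\in[t]$. For each $(j,x)$, divide $\mathbb Z_M$ into intervals of lengths $Mp_j(x,1),\dots,Mp_j(x,q)$. Define a partition $P_{js}$ of $\Sigma\times\Omega$ by putting $(x,\omega)$ into set $i$ when $X_{js}(\omega)$ lies in the $i$-th interval.

Consider any alignment of these $kt$ partitions. Let $\mu_{x,\omega}$ be the frequency vector of $(x,\omega)$, and let $\bar\mu_x$ be its mean over $\omega$. By pairwise independence, coordinate $\ell$ of $\mu_{x,\omega}$ has variance at most $\bar\mu_x(\ell)/(kt)$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
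$$0\le H(\bar\mu_x)-\mathbb E_\omega H(\mu_{x,\omega})=\mathbb E_\omega\,\mathrm{KL}(\mu_{x,\omega}\,\|\,\bar\mu_x)\le\frac q{kt}.\tag{11}$$

Using the same permutation for all $s$ shows, by (11), that the optimum for the partitions is at most $|\Omega|$ times the optimum for the rounded vectors. Apply Theorem 6 to the partitions. Then give each $p_j$ the permutation of $P_{js}$ for a uniformly random $s$. The resulting frequency vector of $x$ has mean $\bar\mu_x$, so by concavity its expected entropy is at most $H(\bar\mu_x)$. By (11), the total additive loss is $O(nq/t+nq\ln M/M)$. This is at most $\varepsilon$ for polynomially large $t$ and $M$. ∎

Stephens' divergence equals $f_1(\sigma)-\frac1k\sum_{j,x}H(p_j(x,\cdot))$. It has the same minimizers as $f_1$, and it equals $f_1$ for partitions. For general probability vectors, Corollary 13 does not give a constant ratio for the divergence itself, and we leave that question open.
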